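# Degree Theory for Generalized Mixed Quasi-variational Inequalities with Lower Semicontinuous Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

We construct a topological degree for generalized mixed quasi-variational inequalities whose convex-valued constraint mapping is lower semicontinuous and has a closed set of fixed points. The operator is upper hemicontinuous with convex, weak\* compact values. In finite dimensions this removes the continuity of the constraints required by Wang, Xiao and Chen. In Banach spaces the construction works under a selection condition and a compactness condition. For closed-valued constraints and a continuous convex term, both hold if the constraint mapping has relatively compact range. They also hold if the space is reflexive, the operator is bounded and of class $(S)_+$, and the two assumptions on the constraints hold along weakly convergent sequences. The degree is uniquely determined by normalization, additivity and homotopy invariance, and it extends the Wang–Xiao–Chen, Leray–Schauder and Browder–Skrypnik degrees. Existence and stability theorems follow.

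**Keywords** Degree theory · Generalized mixed quasi-variational inequality · Lower semicontinuity · Continuous selection · Existence · Stability

**Mathematics Subject Classification** 47H11 · 49J40 · 47J20 · 54C65

## 1 Introduction

In a quasi-variational inequality the feasible set $K(x)$ depends on the unknown $x$, as happens in generalized Nash games and in contact problems [1,2]. Allowing a set-valued operator $F$ and a convex term $f$ gives the generalized mixed quasi-variational inequality (GMQVI). A degree for this problem yields more than solvability: it locates solutions, counts them, and detects their persistence under perturbation.

In finite dimensions, degree arguments were applied to quasi-variational inequalities by Facchinei and Pang [2] and to set-valued variational inequalities by Kien et al. [3]. Wang, Xiao and Chen [4] combined these settings. Their main result [4, Theorem 3.1] provides a degree for the GMQVI in $\mathbb R^n$ when $K$ is continuous and $f$ is finite. In reflexive spaces, the degree of Browder [5] and Skrypnik [6] has been developed for variational inequalities in [7–11]. There the constraint may move with a homotopy parameter, but it does not depend on the unknown. For constraints that do, existence theorems are known in $\mathbb R^n$ when $K$ is lower semicontinuous with a closed fixed point set [12,13], and in Banach spaces under Mosco-type continuity [14]. We know of no degree in either of these two settings.

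The construction in [4] needs the projection onto $K(x)$ to depend continuously on $x$, and it needs compact boundaries. We use a different construction. Let $f$ be continuous and convex, let $F$ be upper hemicontinuous with nonempty, convex, weak\* compact values, and let $K$ have nonempty, closed, convex values. We obtain a degree in each of the following cases.

- The space is finite dimensional, $K$ is lower semicontinuous, and $\operatorname{Fix}K=\{x:x\in K(x)\}$ is closed.
- The space is any Banach space, and $K$ has the same two properties and relatively compact range.
- The space is reflexive, $F$ is bounded and of class $(S)_+$, $K$ is sequentially weak-to-norm lower semicontinuous, and $\operatorname{Fix}K$ is weakly closed.

These are instances of one result, Theorem 3.1. Under epigraphical versions of the assumptions, it also allows the convex term to depend on the unknown and to take the value $+\infty$. Its homotopies may move $F$, $f$ and $K$ together, whereas those of [4] are affine in $F$ and fix $f$ and $K$. We also prove that the degree is unique. Nonconvex values of $F$ and general maximal monotone summands, treated for fixed constraints in [10], are not considered.

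The method is to select a feasible point $g(x)$ that improves on $x$, and to take the degree of $I-g$. Selections of better points are a classical tool in existence proofs [12,15]. Related ideas are the acute-angle estimates behind Galerkin degrees [5,6] and the independence of the index of a Nash equilibrium from the improving vector field [16]. The work here is to find such a selection with enough compactness when $K$ is not upper semicontinuous, and to deform the GMQVI into the equation $x=g(x)$.

Section 2 states the problem and the tools. Section 3 constructs and characterizes the degree. Section 4 treats existence and stability and gives examples.

## 2 Preliminaries

Let $X$ be a real Banach space and $D\subset X$ a bounded closed set. We write $\delta_C$ for the indicator function of $C$, and $\Omega$ always denotes a bounded open set. Let $F:D\rightrightarrows X^*$ and $\varphi:D\times X\to\mathbb R\cup\{+\infty\}$, with each $\varphi(x,\cdot)$ proper and convex. The problem $P=(F,\varphi)$ is to find $x\in D$ and $x^*\in F(x)$ such that
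$$\langle x^*,y-x\rangle+\varphi(x,y)\ge\varphi(x,x)\qquad\text{for all }y\in X.\tag{1}$$
We then call $x$ a solution. Note that (1) forces $\varphi(x,x)<\infty$. Three special cases will be used.

- If $\varphi(x,y)=f(y)+\delta_{K(x)}(y)$, then (1) is the GMQVI of [4].
- If $\varphi=0$, then (1) is the inclusion $0\in F(x)$.
- If $F=\{0\}$ and $\varphi(x,\cdot)=\delta_{\{g(x)\}}$, then (1) is the equation $x=g(x)$. We denote this problem by $P^g$.

**Example 2.1** Let $X=\ell^2$, let $\kappa:X\to\,]0,\infty[$ be bounded and norm continuous, and put
$$K(x)=\{y\ge0:\ \|y\|\le\kappa(x),\ \ y_i=0\text{ whenever }x_i\le0\}.$$
This describes a population in which absent species cannot reappear and the capacity depends on the state. The mapping $K$ is discontinuous at every point with a zero coordinate, so even its finite dimensional version is outside the scope of [4]. We return to it in Example 4.1.

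To treat homotopies at the same time, we let the data depend on a parameter $\lambda$ in a compact metric space $\Lambda$. We put $Z=\Lambda\times D$ and write $F(z)$ and $\varphi(z,y)$, where always $z=(\lambda,x)$ and $z_k=(\lambda_k,x_k)$. We call $z$ a solution if $x$ solves the problem $P_\lambda$. A single problem is a family for which $\Lambda$ is a point. Set
$$h(z,v)=\sup_{x^*\in F(z)}\langle x^*,v\rangle,\qquad \psi(z,y)=h(z,y-x)+\varphi(z,y).$$
For nonempty bounded $F(z)$, the function $\psi(z,\cdot)$ is convex and $\psi(z,x)=\varphi(z,x)$. The mapping $F$ is *of class $(S)_+$* if
$$x_k\rightharpoonup u,\quad x_k^*\in F(z_k),\quad \limsup_k\langle x_k^*,x_k-u\rangle\le0\quad\Longrightarrow\quad x_k\to u.\tag{2}$$

Let $\alpha$ be the Kuratowski measure of noncompactness. A bounded continuous map $g:Z\to X$ is *condensing* if $\alpha(g(\Lambda\times E))<\alpha(E)$ for all $E\subset D$ with $\alpha(E)>0$. Compact maps, that is, continuous maps with relatively compact range, are condensing.

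A *mixture* of finitely many maps $g_i$ is a map $\sum_i\theta_ig_i$, where the $\theta_i:Z\to[0,1]$ are continuous and sum to one. Mixtures of condensing maps are condensing, because $\alpha(\operatorname{conv}\bigcup_iE_i)=\max_i\alpha(E_i)$.

**Theorem 2.1** ([17, Sects. 8 and 9]; see also [18,19]) *There is exactly one integer-valued function $\deg(I-g,\Omega)$, defined for condensing $g:\operatorname{cl}\Omega\to X$ without fixed points on $\partial\Omega$, with the following properties.*

*(a₁) If $g\equiv\hat x\in\Omega$, then $\deg(I-g,\Omega)=1$.*

*(a₂) If $\Omega_1,\Omega_2$ are disjoint open subsets of $\Omega$ whose union contains all fixed points of $g$, then $\deg(I-g,\Omega)=\deg(I-g,\Omega_1)+\deg(I-g,\Omega_2)$.*

*(a₃) If $g:[0,1]\times\operatorname{cl}\Omega\to X$ is condensing and $g(t,x)\ne x$ on $[0,1]\times\partial\Omega$, then $\deg(I-g(t,\cdot),\Omega)$ is independent of $t$.*

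*The same statement holds with "compact" in place of "condensing", and then defines the Leray–Schauder degree.*

The degree is zero if $g$ has no fixed point, in particular if $\Omega=\emptyset$.

**Lemma 2.1** ([20, Theorems 3.2″ and 3.1‴]) *Let $E$ be a lower semicontinuous mapping with nonempty convex values from a space $T$ into a Banach space $Y$. Suppose that $T$ is paracompact and the values are closed, or that $T$ is metric and $\dim Y<\infty$. Then every point of the graph of $E$ lies on a continuous selection.*

To prescribe the point, replace one value of $E$ by a singleton; this preserves lower semicontinuity.

**Lemma 2.2** ([21]) *In a reflexive Banach space, every point in the weak closure of a bounded set is the weak limit of a sequence from that set.*

## 3 Degree Theory for the Generalized Mixed Quasi-variational Inequality

The following objects take the place of the projection.

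**Definition 3.1** A *test* is a pair $\tau=(g,r)$, where $g:Z\to X$ is condensing, $r:Z\to\mathbb R$ is continuous, and $\varphi(z,g(z))\le r(z)$ on $Z$. The test *rejects* $z$ if
$$h(z,g(z)-x)+r(z)<\varphi(z,x).\tag{3}$$
The set of points that $\tau$ does not reject is denoted by $N(\tau)$.

Mixtures of tests are tests. Inequality (3) gives $\psi(z,g(z))<\psi(z,x)$, and hence $g(z)\ne x$.

**Definition 3.2** The family $P$ is *regular* on $D$ if the following hold.

(H1) $F$ has nonempty, convex, weak\* compact values and is upper hemicontinuous, that is, $h(\cdot,v)$ is upper semicontinuous for each $v\in X$.

(H2) The function $z\mapsto\varphi(z,x)$ is lower semicontinuous.

(H3) Whenever $\varphi(z,y)\le\rho<\infty$, some test satisfies $g(z)=y$ and $r(z)=\rho$.

It is *tight* on a closed set $A\subset D$ if, for each $\varepsilon>0$, there are tests $\tau_1,\dots,\tau_m$ such that the projection of $(\Lambda\times A)\cap\bigcap_iN(\tau_i)$ to $X$ is covered by finitely many balls of radius $\varepsilon$.

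Both properties survive restriction to closed subsets of $\Lambda$, $D$ and $A$. The next result verifies them from conditions on the data.

**Proposition 3.1** *Assume (H1). Then $P$ is regular and tight on $D$ if it belongs to one of the following classes.*

*(A) $\dim X<\infty$, (H2) holds, and $z\mapsto\operatorname{epi}\varphi(z,\cdot)$ is lower semicontinuous.*

*(B) (H2) holds, $z\mapsto\operatorname{epi}\varphi(z,\cdot)$ is lower semicontinuous with closed values, and all the sets $\operatorname{dom}\varphi(z,\cdot)$ lie in one compact set.*

*(C) $X$ is reflexive, $F(Z)$ is bounded, and $\varphi(z,\cdot)=\Phi(w(z),\cdot)$ with $w(z)=(c(z),x)$. Here $c$ maps $Z$ continuously into a compact metric space $C$, the set $B\supset D$ is a closed ball with the weak topology, and $\Phi(w,\cdot)$ is proper, convex and lower semicontinuous for each $w\in W=C\times B$. Moreover:*

- *(M1) if $w_k\to w$ in $W$ and $y\in X$, there are $y_k\to y$ in norm with $\limsup_k\Phi(w_k,y_k)\le\Phi(w,y)$;*
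- *(M2) if $w_k=(c_k,u_k)\to w=(c_0,u)$ in $W$, then $\Phi(w,u)\le\liminf_k\Phi(w_k,u_k)$;*
- *(M3) implication (2) holds for all sequences with $\sup_k\varphi(z_k,x_k)<\infty$.*

*Proof* In classes (A) and (B), Lemma 2.1 gives a continuous selection $(g,r)$ through any point of the epigraphs, and $g$ is compact. This proves (H3). In class (A), $D$ is compact. In class (B), $z\in N(\tau)$ implies $x\in\operatorname{dom}\varphi(z,\cdot)$. Tightness follows in both cases.

Consider class (C). Since $C$ embeds in $\ell^2$, the space $W$ is homeomorphic to a weakly compact subset of $\ell^2\times X$. By Lemma 2.2, closures in $W$ are sequential closures. Hence (M1) makes $w\mapsto\operatorname{epi}\Phi(w,\cdot)$ lower semicontinuous on the compact Hausdorff space $W$. By Lemma 2.1, each point of its graph lies on a continuous selection $(s,\sigma):W\to X\times\mathbb R$. The set $s(W)$ is norm compact, so
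$$(g,r)(z)=(s,\sigma)(w(z))\tag{4}$$
is a test. This proves (H3), and (M2) gives (H2).

Fix $\varepsilon>0$ and $\bar w=(c_0,u)\in W$. If $\Phi(\bar w,u)<\infty$, choose a selection with value $(u,\Phi(\bar w,u))$ at $\bar w$. Otherwise choose any selection. Let $\tau_{\bar w}=(g,r)$ be the test (4). We claim that $\bar w$ has a neighborhood $V_{\bar w}$ such that
$$z\in N(\tau_{\bar w}),\quad w(z)\in V_{\bar w}\quad\Longrightarrow\quad\|x-u\|<\varepsilon.\tag{5}$$

If not, there are $z_k\in N(\tau_{\bar w})$ with $w(z_k)\to\bar w$ and $\|x_k-u\|\ge\varepsilon$. Choose $x_k^*\in F(z_k)$ with
$$\varphi(z_k,x_k)\le\langle x_k^*,g(z_k)-x_k\rangle+r(z_k).$$
The right side is bounded, so $\sup_k\varphi(z_k,x_k)<\infty$, and $\Phi(\bar w,u)<\infty$ by (M2). Therefore $g(z_k)\to u$ in norm and $r(z_k)\to\Phi(\bar w,u)$. Using (M2) again, we obtain
$$\limsup_k\langle x_k^*,x_k-u\rangle\le\Phi(\bar w,u)-\liminf_k\varphi(z_k,x_k)\le0.$$
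By (M3), $x_k\to u$, a contradiction.

Finitely many sets $V_{\bar w}$ cover $W$. By (5), the corresponding tests prove tightness. □

**Remark 3.1** Let $\varphi(x,\cdot)=f+\delta_{K(x)}$ with $f$ continuous and convex. Then (H2) says that $\operatorname{Fix}K$ is closed, and the epigraphs are lower semicontinuous exactly when $K$ is. If $K$ is defined on $B$ and $C$ is a point, (M1) is weak-to-norm lower semicontinuity of $K$, and (M2) is weak closedness of $\operatorname{Fix}K$. These are the three cases of the introduction. The map $c$ allows additional dependence on $x$ that is only norm continuous.

Condensing tests also cover contractive moving sets.

**Example 3.1** Let $X$ be a Hilbert space, $f=0$ and $K(x)=m(x)+K_0$, where $K_0$ is nonempty, closed and convex and $m:X\to X$ is $\ell$-Lipschitz. Let $F=F_0+G$. Assume that $F_0:X\to X$ is $\mu$-strongly monotone and $L$-Lipschitz with $\ell L<\mu$, and that $G$ satisfies (H1) and has relatively compact range.

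Since $\ell<1$, the pairs $\tau_u=(m+u,0)$ with $u\in K_0$ are tests, and $P$ is regular. Let $V$ be the intersection of $K_0$ with a closed ball that meets $K_0$ and contains $(I-m)(D)$. For $u\in V$ define $x_u$ by $x_u-m(x_u)=u$. If $x\in N(\tau_u)$, then $v=x-m(x)\in V$ and, for some $q\in G(x)$,
$$(\mu-\ell L)\|x-x_u\|^2\le\langle F_0x-F_0x_u,v-u\rangle\le\langle F_0x_u+q,u-v\rangle .$$
The right side is below $(\mu-\ell L)\varepsilon^2$, uniformly in $q\in G(D)$, for $v$ in a weak neighborhood of $u$ in $V$. Finitely many such neighborhoods cover $V$, so $P$ is tight on $D$.

The definition of the degree rests on two lemmas.

**Lemma 3.1** *If $P$ is regular, then each $N(\tau)$ is closed, and the solution set is $\bigcap_\tau N(\tau)$.*

*Proof* If $z_k\to z$, then (H1) and the uniform boundedness principle show that $\bigcup_kF(z_k)$ is bounded. Hence $h$ is jointly upper semicontinuous. Together with (H2), this shows that (3) defines an open set.

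By (1), no test rejects a solution. Conversely, suppose that no test rejects $z$. By (H3), $x$ minimizes the proper convex function $\psi(z,\cdot)$. The function $h(z,\cdot-x)$ is continuous and convex, and its subdifferential at $x$ is $F(z)$. The Moreau–Rockafellar sum rule gives $0\in F(z)+\partial\varphi(z,\cdot)(x)$, which is (1). □

**Lemma 3.2** *Let $P$ be regular and let $A\subset D$ be closed. The following are equivalent.*

*(i) $P$ is tight on $A$ and has no solution in $\Lambda\times A$.*

*(ii) A single test rejects every point of $\Lambda\times A$.*

*If the tests required by (H3) and by tightness can be taken from a collection $\mathcal T$, then the test in (ii) can be taken to be a mixture of members of $\mathcal T$.*

*Proof* Clearly (ii) implies (i). Assume (i). There is a decreasing sequence of closed sets $N_k$, each the intersection of $\Lambda\times A$ with finitely many sets $N(\tau)$, such that the projection of $N_k$ is covered by finitely many balls of radius $1/k$. The set $N_\infty=\bigcap_kN_k$ is compact and contains no solution. By Lemma 3.1, it is disjoint from some finite intersection $N'$ of sets $N(\tau)$.

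Suppose that there is $z_k\in N_k\cap N'$ for every $k$. This sequence is totally bounded, so it has a cluster point, which lies in $N_\infty\cap N'=\emptyset$. Hence $N_k\cap N'=\emptyset$ for some $k$. In other words, there are tests $\tau_1,\dots,\tau_m$ such that the open sets $U_i=Z\setminus N(\tau_i)$ cover $\Lambda\times A$.

Put $U_0=Z\setminus(\Lambda\times A)$ and $\tau_0=\tau_1$. Let $\theta_0,\dots,\theta_m$ be a partition of unity subordinate to $U_0,\dots,U_m$. At $z\in\Lambda\times A$, every $\tau_i$ with $\theta_i(z)>0$ satisfies (3). Since $h(z,\cdot)$ is convex, so does the test $\sum_i\theta_i\tau_i$. □

We call a test as in (ii) a *descent test on $A$*.

**Definition 3.3** Let $P$ be a single problem. The pair $(P,\Omega)$ is *admissible* if $P$ is regular on $D=\operatorname{cl}\Omega$, is tight on $\partial\Omega$, and has no solution on $\partial\Omega$. Its degree is
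$$d(P,\Omega)=\deg(I-g,\Omega),$$
where $(g,r)$ is any descent test on $\partial\Omega$.

Convex combinations of two descent tests are descent tests, so they have no fixed points on $\partial\Omega$. By Theorem 2.1(a₃), $d(P,\Omega)$ does not depend on the test.

We now state the main result. In classes (A), (B) and (C), all its regularity and tightness requirements hold automatically.

**Theorem 3.1** *Let $X$ be a real Banach space and let $(P,\Omega)$ be admissible.*

*(a₁) (Normalization) If $\hat x\in\Omega$, and $\psi(x,\hat x)$ is finite and at most $\varphi(x,x)$ for all $x\in\partial\Omega$, then $d(P,\Omega)=1$.*

*(a₂) (Existence) If $P$ is tight on $\operatorname{cl}\Omega$ and $d(P,\Omega)\ne0$, then $P$ has a solution in $\Omega$.*

*(a₃) (Additivity) Let $\Omega_1,\Omega_2\subset\Omega$ be disjoint and open. If $P$ is tight and has no solution on $\operatorname{cl}\Omega\setminus(\Omega_1\cup\Omega_2)$, then $d(P,\Omega)=d(P,\Omega_1)+d(P,\Omega_2)$.*

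*(a₄) (Homotopy) If a family $(P_\lambda)$ is regular on $\operatorname{cl}\Omega$, is tight on $\partial\Omega$, and has no solution in $\Lambda\times\partial\Omega$, then $\lambda\mapsto d(P_\lambda,\Omega)$ is locally constant.*

*(a₅) (Excision) If $P$ is tight and has no solution on a closed set $E\subset\operatorname{cl}\Omega$, then $d(P,\Omega)=d(P,\Omega\setminus E)$.*

*(a₆) (Comparison) Let $p:\operatorname{cl}\Omega\to X$ be condensing, with*
$$p(x)\ne x,\qquad\psi(x,p(x))<\infty,\qquad\psi(x,p(x))\le\varphi(x,x)\qquad(x\in\partial\Omega).\tag{6}$$
*Then $d(P,\Omega)=\deg(I-p,\Omega)$.*

*(a₇) (Selection) Let $P'=(F',\varphi')$ be regular on $\operatorname{cl}\Omega$, with $F'\subset F$, $\varphi'\le\varphi$ and $\varphi'(x,x)=\varphi(x,x)$ for all $x$. Then $(P',\Omega)$ is admissible and $d(P',\Omega)=d(P,\Omega)$.*

*(a₈) (Uniqueness) The degree $d$ is the only integer-valued function on admissible pairs that satisfies (a₁), (a₃), and (a₄) for $\Lambda=[0,1]$. This remains true if all problems and families are confined to any one of the classes (A), (B), (C).*

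*Proof* We begin with (a₆). Let $(g,r)$ be a descent test on $\partial\Omega$ and put $p_t=(1-t)p+tg$. For $x\in\partial\Omega$ and $t\in\,]0,1]$,
$$\psi(x,p_t(x))\le(1-t)\psi(x,p(x))+t\psi(x,g(x))<\psi(x,x).$$
This also holds when $\psi(x,x)=\infty$, because the middle term is finite. Thus no $p_t$, $t\in[0,1]$, has a fixed point on $\partial\Omega$, and Theorem 2.1(a₃) applies.

(a₁) Apply (a₆) with $p\equiv\hat x$.

(a₂) If there is no solution, Lemma 3.2 gives a descent test on $\operatorname{cl}\Omega$. Its first component has no fixed point, so $d(P,\Omega)=0$.

(a₃) Take a descent test on $\operatorname{cl}\Omega\setminus(\Omega_1\cup\Omega_2)$. This set contains $\partial\Omega$, $\partial\Omega_1$ and $\partial\Omega_2$. Hence all three pairs are admissible and this test computes all three degrees. Apply Theorem 2.1(a₂).

(a₄) Let $(g,r)$ be a descent test on $\partial\Omega$ for the family, so that $d(P_\lambda,\Omega)=\deg(I-g(\lambda,\cdot),\Omega)$. Fix $\lambda_0$. By Theorem 2.1(a₃), it suffices to show that, for $\lambda$ near $\lambda_0$, no $x\in\partial\Omega$ lies on the segment $[g(\lambda,x),g(\lambda_0,x)]$.

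Otherwise there are such points $x_k$ for parameters $\lambda_k\to\lambda_0$. The set $E=\{x_k:k\ge1\}$ lies in $\operatorname{conv}g(\Lambda\times E)$, so $\alpha(E)=0$. A cluster point $x\in\partial\Omega$ then satisfies $x=g(\lambda_0,x)$, which is impossible.

(a₅) The problem is tight on $E\cup\partial\Omega$. Apply (a₃) with $\Omega_1=\Omega\setminus E$ and $\Omega_2=\emptyset$.

(a₇) Every descent test for $P$ is a descent test for $P'$.

(a₈) Let $d'$ be another such function. We argue in three steps.

*Step 1: fixed point problems.* Let $g:Z\to X$ be condensing. Then $P^g$ is regular, and $(g,0)$ is a test whose non-rejected points form the compact set $\{z:g(z)=x\}$. Hence $P^g$ is tight on $D$. The function $(g,\Omega)\mapsto d'(P^g,\Omega)$ therefore has the three properties of Theorem 2.1, and so
$$d'(P^g,\Omega)=\deg(I-g,\Omega).\tag{7}$$

*Step 2: deformation to a fixed point problem.* Let $(g,r)$ be a descent test for $P$ on $\partial\Omega$. Put $F_t=(1-t)F$ and
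$$\varphi_t(x,y)=(1-t)\varphi(x,y)+\frac t{1-t}\|y-g(x)\|\quad(0\le t<1),\qquad\varphi_1(x,\cdot)=\delta_{\{g(x)\}}.\tag{8}$$
This family joins $P$ to $P^g$. It satisfies (H1) because $h$ is jointly upper semicontinuous.

Condition (H2) is clear at points with $t<1$. Let $(t_k,x_k)\to(1,x)$. The numbers $\varphi(x_k,x_k)$ are bounded below, by (H2) for $P$. Hence $\liminf_k\varphi_{t_k}(x_k,x_k)\ge0$, and this lower limit is $+\infty$ if $x\ne g(x)$. Thus (H2) holds everywhere.

The pair $\tau_0=(g(x),(1-t)r(x))$ is a test for the family. Adding nonnegative constants to its second component gives (H3) at $t=1$. Now let $t_0<1$ and $\varphi_{t_0}(x_0,y)<\infty$. Choose a test $(g',r')$ for $P$ with value $(y,\varphi(x_0,y))$ at $x_0$. Choose a continuous $\eta:[0,1]\to[0,1]$ that equals $1$ at $t_0$ and vanishes near $1$. By convexity,
$$\Big(\eta g'+(1-\eta)g,\ \ (1-t)\big(\eta r'+(1-\eta)r\big)+\frac{t\eta}{1-t}\|g'-g\|\Big)$$
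is a test for the family, where the last term is zero near $t=1$. Its value at $(t_0,x_0)$ is $(y,\varphi_{t_0}(x_0,y))$. Adding constants again gives (H3).

Finally, $\tau_0$ rejects every $(t,x)\in[0,1]\times\partial\Omega$. For $t<1$ this follows from
$$(1-t)\big[h(x,g(x)-x)+r(x)\big]<(1-t)\varphi(x,x)\le\varphi_t(x,x).$$
For $t=1$ it follows from $\varphi_1(x,x)=\infty$. By Lemma 3.2, the family satisfies the hypotheses of (a₄). With (7), this gives $d'(P,\Omega)=d'(P^g,\Omega)=d(P,\Omega)$.

*Step 3: the three classes.* For compact $g:Z\to X$, the family $P^g$ belongs to (B). It belongs to (A) if $\dim X<\infty$. It belongs to (C) if $X$ is reflexive: take $c=g$ and $\Phi((c_0,u),\cdot)=\delta_{\{c_0\}}$. By the last assertion of Theorem 2.1, (7) holds for compact $g$ within each class. It remains to choose the descent test compact and to keep (8) in the class.

In (A) and (B), every test has a compact first component. The epigraphs of (8) are lower semicontinuous by (H3), they are closed if those of $\varphi$ are, and the domains do not grow. So (8) stays in the class.

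In (C), Lemma 3.2 allows us to take $g(x)=\sum_i\theta_i(x)s_i(w(x))$, with selections $(s_i,\sigma_i)$ as in (4). This map is compact. Let $\Delta$ be the simplex of weights. Replace $C$ by $[0,1]\times\Delta\times C$ and $c(x)$ by $(t,\theta(x),c(x))$. Define the new function $\Phi$ at $(t,\theta,w)$ by (8), with $\Phi(w,\cdot)$ in place of $\varphi(x,\cdot)$ and $s_\theta(w)=\sum_i\theta_is_i(w)$ in place of $g(x)$.

Condition (M1) is inherited when $t<1$. When $t=1$, only $y=s_\theta(w)$ matters, and $y_k=s_{\theta^k}(w_k)$ works for $(t_k,\theta^k,w_k)\to(1,\theta,w)$, since the $\sigma_i$ are bounded. Condition (M2) follows as (H2) did in Step 2, because the norm is weakly lower semicontinuous.

For (M3), pass to subsequences with $t_k\to t$. If $t<1$, use (M3) for $P$. If $t=1$, note that $\varphi(x,x)$ is bounded below, by (M2) and the compactness of $W$. An upper bound on $\varphi_{t_k}(x_k,x_k)$ then forces $x_k-g(x_k)\to0$. Since $g$ is compact, the weak convergence of $(x_k)$ is strong. □

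In particular, if $P$ is regular and tight near an isolated solution, the degree is the same on all small neighborhoods of that solution. This value is its *index*. We next identify $d$ with the known degrees.

**Theorem 3.2** *Suppose that the problem in question has no solution on $\partial\Omega$.*

*(i) Let $X=\mathbb R^n$ and let $f$ be finite and convex. Let $F$ be upper semicontinuous on $\mathbb R^n$ with nonempty, compact, convex values, and let $K$ be continuous on $\operatorname{cl}\Omega$ with nonempty, closed, convex values. Then $d(P,\Omega)$ equals the degree $d(F+N_K^f,\Omega,0)$ of [4].*

*(ii) If $g$ is condensing, then $d(P^g,\Omega)=\deg(I-g,\Omega)$.*

*(iii) If $X$ is reflexive and $F:\operatorname{cl}\Omega\to X^*$ is bounded, demicontinuous and of class $(S)_+$, then $d((F,0),\Omega)$ is the Browder–Skrypnik degree of $F$ at $0$.*

*Proof* (i) The problem is of class (A). Let $F_\varepsilon$ be a continuous map whose graph lies within $\varepsilon$ of the graph of $F$. Let $p_\varepsilon(x)$ be the minimizer of
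$$y\mapsto\langle F_\varepsilon(x),y-x\rangle+\varphi(x,y)+\tfrac12\|y-x\|^2 .$$
The map $p_\varepsilon$ is continuous, and its fixed points solve $P_\varepsilon=(F_\varepsilon,\varphi)$ [4, Lemmas 2.1 and 2.4]. The degree of [4] is $\deg(I-p_\varepsilon,\Omega)$ for small $\varepsilon$.

A descent test $(g,r)$ for $P$ on $\partial\Omega$ is also one for $P_\varepsilon$ when $\varepsilon$ is small. Otherwise there are $\varepsilon_k\to0$ and points $x_k\in\partial\Omega$ that are not rejected for $P_{\varepsilon_k}$. Along a subsequence, $x_k\to x$ and $F_{\varepsilon_k}(x_k)\to x^*\in F(x)$. Then (H2) gives $\langle x^*,g(x)-x\rangle+r(x)\ge\varphi(x,x)$, contradicting (3).

Thus $d(P,\Omega)=d(P_\varepsilon,\Omega)$. Comparing $y=p_\varepsilon(x)$ with $y=x$ shows that $p_\varepsilon$ satisfies (6) for $P_\varepsilon$. Now apply Theorem 3.1(a₆).

(ii) The pair $(g,0)$ is a descent test.

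(iii) The problem is of class (C) with $\Phi=0$, and constant selections suffice in the proof of Proposition 3.1. By Lemma 3.2, there is a descent test whose first component $g$ takes values in a finite dimensional subspace $V_0$. Since $r\ge0$, we have $\langle F(x),x-g(x)\rangle>0$ on $\partial\Omega$.

Let $V\supset V_0$ be finite dimensional, and identify $V^*$ with $V$ by an inner product. The Galerkin map $x\mapsto F(x)|_V$ makes an acute angle with $I-g$ on the boundary of $\Omega\cap V$. The two maps therefore have the same Brouwer degree, namely $\deg(I-g,\Omega)$. The eventual value of these Galerkin degrees is the Browder–Skrypnik degree [5,6]. □

**Remark 3.2** Theorems 3.1 and 3.2(i) contain [4, Theorems 3.1 and 3.2]. The proof of independence from $\varepsilon$ in [4, Lemma 3.2(a₂)] treats the projection of a convex set as convex, which it need not be. The argument above does not use that lemma and supplies its conclusion.

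## 4 Applications

We first give an existence theorem with a moving comparison point.

**Theorem 4.1** *Let $P$ be regular and tight on $\operatorname{cl}\Omega$, for instance of class (A), (B) or (C). Suppose that a condensing map $p$ satisfies (6) and $\deg(I-p,\Omega)\ne0$. Then $P$ has a solution in $\operatorname{cl}\Omega$.*

*Proof* If there is no solution on $\partial\Omega$, apply (a₆) and (a₂) of Theorem 3.1. □

**Remark 4.1** For the GMQVI and $p\equiv\hat x\in\Omega$, condition (6) says that $\hat x\in K(x)$ on $\partial\Omega$ and
$$\inf_{x^*\in F(x)}\langle x^*,x-\hat x\rangle+f(x)-f(\hat x)\ge0\qquad(x\in\partial\Omega\cap\operatorname{Fix}K).$$
Thus [4, Theorem 4.1] holds without its assumption (c), that $\hat x$ minimizes $f$ on every $K(x)$, and in all three cases of the introduction.

**Example 4.1** Let $K$ be as in Example 2.1 and let $f=0$. Let $F$ satisfy (H1), be bounded on bounded sets, and be of class $(S)_+$. Take $c=\kappa$, and let $\Phi((c_0,u),\cdot)$ be the indicator of
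$$\{y\ge0:\ \|y\|\le c_0,\ \ y_i=0\text{ whenever }u_i\le0\}.$$
This set contains $u$ exactly when $u\ge0$ and $\|u\|\le c_0$, which gives (M2). For (M1), take $y$ in this set, replace by zero its coordinates at which $u_k$ is nonpositive, and retract the result radially into the ball of radius $c_k$. The resulting points converge to $y$ by dominated convergence. Hence $P$ is of class (C).

Let $B_j$ be the open balls about $0$ with radii $0<R_1<R_2<R_3$. Suppose that $\kappa<R_j$ on $\partial B_j$ for $j=1,3$, and that there is no solution on $\partial B_2$. Suppose also that some $b\ge0$ satisfies
$$R_2<\|b\|\le\kappa(x),\qquad h(x,b-x)\le0\qquad(x\in\partial B_2).$$

Normalization with $\hat x=0$ gives $d(P,B_1)=d(P,B_3)=1$. The larger mapping $K'(x)=\{y\ge0:\|y\|\le\kappa(x)\}$ also gives a problem of class (C), and it has the same fixed points as $K$. By (a₇), and then (a₆) with $p\equiv b$, we get $d(P,B_2)=0$. The two open shells therefore have degrees $-1$ and $1$. Thus $P$ has at least two nonzero solutions.

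**Example 4.2** In each of the following cases $f=0$, a constant $p\in\Omega$ satisfies (6), and there is no solution. So none of (H2), (H3) and tightness can be omitted from Theorem 4.1.

1. Let $\Omega=\,]-2,2[$ and $F\equiv p\equiv1$. Put $K(x)=[0,1]$ for $x>0$ and $K(x)=\{1\}$ otherwise. Here $K$ is lower semicontinuous, but $\operatorname{Fix}K=\,]0,1]$ is not closed.
2. With the same $\Omega$, $F$ and $p$, put $K(1)=[0,1]$ and $K(x)=\{1\}$ for $x\ne1$. Here $K$ has closed graph but is not lower semicontinuous.
3. In $\ell^2$, let $K$ be constantly the closed unit ball, let $\Omega$ be the open ball of radius $2$, and let $p\equiv0$. Put $F=I-T\circ R$, where $R$ is the radial retraction onto the unit ball and $T(x)=(\sqrt{1-\|x\|^2},x_1,x_2,\dots)$ is Kakutani's fixed-point-free map. This problem is regular, and a solution would be a fixed point of $T$.

We finish with stability under simultaneous perturbation of all the data.

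**Theorem 4.2** *Let the family $(P_\lambda)_{\lambda\in\Lambda}$ be regular and tight on $\operatorname{cl}\Omega$, and let $S(\lambda)$ be the set of solutions of $P_\lambda$ in $\operatorname{cl}\Omega$. Suppose that $S(\lambda_0)\subset\Omega$ and $d(P_{\lambda_0},\Omega)\ne0$. Then:*

*(a) $S$ is upper semicontinuous, and $S(\lambda)$ is a nonempty compact subset of $\Omega$ for all $\lambda$ near $\lambda_0$;*

*(b) if $S(\lambda_0)$ is a singleton, then $S$ is also lower semicontinuous at $\lambda_0$.*

*Proof* The graph of $S$ is closed by Lemma 3.1 and totally bounded by tightness, so it is compact. Hence $S$ is upper semicontinuous with compact values, and $S(\lambda)\subset\Omega$ on a closed neighborhood of $\lambda_0$. Applying Theorem 3.1(a₄) on that neighborhood gives $d(P_\lambda,\Omega)\ne0$ for $\lambda$ near $\lambda_0$. Then $S(\lambda)\ne\emptyset$ by (a₂).

If $S(\lambda_0)=\{x_0\}$, every neighborhood of $x_0$ contains the nonempty set $S(\lambda)$ for all $\lambda$ near $\lambda_0$. This proves (b). □

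**Remark 4.2** The stability result [4, Theorem 4.2] concerns an isolated solution in $\mathbb R^n$, a continuous $K$, a fixed $f$, and an operator that is lower semicontinuous in the parameter and the state. To recover it, replace the operator by a continuous selection. By Theorem 3.1(a₇), neither this replacement nor the removal of the truncating ball used in [4] changes the index. Then apply Theorem 4.2 along each convergent sequence of parameters. Theorem 4.2 also applies to non-isolated solutions and to discontinuous constraints in infinite dimensions, such as the two shells of Example 4.1.
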